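# On Frequency Analysis for Random Alphabets: Short Proofs of Wertheimer's Main Results

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of Wertheimer's main results on substitution ciphers over alphabets of $N$ symbols built from independent uniform weights. For a text of $n\sim\tau N^5$ independent letters, 1-gram decoding succeeds with probability tending to $\exp(-2/(3\sqrt{2\pi\tau}))$. In the 2-gram model, with high probability, the Gibbs measure of the expected score gives the correct key mass at least $1-2/N^2$ whenever the length parameter is at least $50N\ln N$. The first proof replaces point process limits by a law of large numbers. The second replaces a case analysis by the inequality $4/9<1/2$.

**Summary**

1. Introduction
2. The Best Scoring Permutation for a Fixed Alphabet
3. The Random Model for Single Letters
4. The Random Model for Digrams
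5. Conclusion

## 1 Introduction

### 1.1 Cryptographic Background

A substitution cipher hides a message by renaming its letters according to a secret permutation. Since renaming preserves letter counts, an attacker can sort the symbols of the ciphertext by count and match them with the letters of the language sorted by frequency. We call this the *naive guess*. A better attack scores each candidate key using *digrams*, or pairs of consecutive letters. This is the basis of the Monte Carlo method of Coram and Beineke, described by Diaconis [1].

Wertheimer [13] explained the difference between the two attacks by studying alphabets with random frequencies. That work is the closest to ours, and we know of no other proofs of its results. Related ranking problems were studied by Hall and Miller [4], for random parameters observed with additive noise, and by Dyer and Owen [2], for Poisson counts with Zipf means.

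### 1.2 A Brief Summary of Main Results

The comparison in [13] has one main result for each attack, and we prove both. They answer the following questions, for alphabets generated from independent uniform weights.

1. How long must a text be for the naive guess to be correct?
2. At what length does the Gibbs measure of the digram score favor the correct key?

Theorem 3.3 answers the first question. For $n\sim\tau N^5$ independent letters, the probability of success tends to $e^{-\Lambda(\tau)}$, where

$$\Lambda(\tau)=\frac{2}{3\sqrt{2\pi\tau}}.\tag{1}$$

This is Corollary 3.15 of [13], with its integral evaluated. The original proof passes through Poisson limits for three point processes, two Berry–Esseen theorems and a large deviation bound. We observe instead that the gaps between consecutive weights can be taken to be independent exponential variables. Up to a negligible error, the guess succeeds when each gap exceeds a threshold that is independent of all the gaps. The success probability is then the expected exponential of minus the sum of the thresholds, and this sum obeys a law of large numbers.

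Theorems 4.1 and 4.3 answer the second question. With high probability, every permutation moving $k$ symbols loses at least $k/(25N)$ in expected digram score, and the identity has Gibbs measure at least $1-2/N^2$ for all $\beta\ge 50N\ln N$. These statements contain Theorems 4.1 and 4.4 of [13], the latter of which asserts a constant lower bound. The original proof divides the terms of the score into three types, introduces good indices and representative sets, and splits into cases according to the stationary weights. We need only one sum of square roots for each permutation.

We also recover the results of [13] on the best scoring permutation for single letters (Proposition 2.1 and Corollary 3.4). No result of [13] is assumed. Its auxiliary point process theorems are neither used nor reproved.

### 1.3 Scoring Functions

Given letter frequencies $f_i$ or digram frequencies $\gamma_{ij}$, the expected scores of a permutation $\sigma$ of $\{1,\dots,N\}$ are¹

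$$\tilde H_1(\sigma)=\sum_i f_i\ln f_{\sigma(i)},\qquad \tilde H_2(\sigma)=\sum_{i,j}\gamma_{ij}\ln\gamma_{\sigma(i)\sigma(j)}.$$

The identity represents the correct key. We write

$$D_1(\sigma)=\tilde H_1(id)-\tilde H_1(\sigma),\qquad D_2(\sigma)=\tilde H_2(id)-\tilde H_2(\sigma).$$

Throughout, $N\ge2$, limits are taken as $N\to\infty$, and $x^+=\max(x,0)$. The notation $X_N=O_P(c_N)$ means that $X_N/c_N$ is bounded in probability.

¹ *The formula for $\tilde H_2$ in Section 4.3 of [13] is misprinted with $r$ in place of $\gamma$. The estimates in Sections 4.2 and 4.3 there use the definition given here.*

## 2 The Best Scoring Permutation for a Fixed Alphabet

Theorem 3.19 of [13] says that, for a random alphabet, the best incorrect key is a transposition with probability tending to 1. No randomness is needed for this. It follows from the exchange argument behind the rearrangement inequality [5, Chapter X].

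**Proposition 2.1.** *If $0<f_1<\dots<f_N$, then every maximizer of $\tilde H_1$ among the permutations $\sigma\ne id$ is a transposition of two consecutive symbols.*

*Proof.* Let $\sigma$ be such a maximizer. Since $\sigma\neq id$, there is an $i$ with $\sigma(i-1)>\sigma(i)$. Exchanging these two values raises the score by

$$(f_i-f_{i-1})\ln\frac{f_{\sigma(i-1)}}{f_{\sigma(i)}}>0.$$

The exchange must therefore produce the identity. ■

## 3 The Random Model for Single Letters

In this model the frequencies are $f_i=\xi_i/\sum_j\xi_j$, where $\xi_1,\dots,\xi_N$ are independent and uniform on $[0,1]$. Given the frequencies, the text consists of $n$ independent letters with law $(f_i)$. Probabilities refer to the alphabet and the text together. Our goal is Theorem 3.3, and we assume that

$$n/N^5\to\tau\in(0,\infty).$$

Relabel the symbols so that $f_1<\dots<f_N$, and let $F_i$ be the count of symbol $i$. Let $\mathcal C$ be the event that the naive guess is correct. However ties are broken,

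$$\{F_1<\dots<F_N\}\subseteq\mathcal C\subseteq\{F_1\le\dots\le F_N\}.\tag{2}$$

### 3.1 Generating the Alphabet and the Text

Let $E_1,E_2,\dots$ be independent exponential variables of mean 1, and put $\Gamma_i=E_1+\dots+E_i$. The order statistics of $N$ independent uniform variables have the same joint law as $(\Gamma_i/\Gamma_{N+1})_{i\le N}$ [10]. The denominator cancels when we normalize, so we may take

$$f_i=\Gamma_i/S,\qquad S=\Gamma_1+\dots+\Gamma_N.$$

For the text we use the classical Poisson embedding, which Holst [6] also applied to random frequencies. Let $\Pi_1,\dots,\Pi_N$ be independent Poisson counting processes of rate 1, independent of $(E_i)$. Write down symbol $i$ at each jump of $t\mapsto\Pi_i(t\Gamma_i)$. Given $(E_i)$, the letters arrive as a Poisson process of rate $S$, and they are independent with law $(f_i)$ [8]. If $T$ is the arrival time of the $n$-th letter, we may therefore take

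$$F_i=\Pi_i(T\Gamma_i).$$

Moreover, $ST$ is a sum of $n$ independent exponential variables of mean 1. Set

$$m=2n/N^2\sim2\tau N^3,\qquad \delta=N^{-1/3}.$$

**Lemma 3.1.** *The probability of the following event tends to 1:*

$$\mathcal G=\{\,|T-m|\le\delta m,\ \text{ and }\ |T\Gamma_i-mi|\le\delta mN\ \text{ for all }i\le N\,\}.$$

*Proof.* Doob's inequality² gives $\max_{i\le N}|\Gamma_i-i|=O_P(N^{1/2})$, and hence $S=N^2/2+O_P(N^{3/2})$. Chebyshev's inequality gives $ST=n+O_P(n^{1/2})$. Dividing, we get $T=m(1+O_P(N^{-1/2}))$. Consequently

$$\max_{i\le N}|T\Gamma_i-mi|\le T\max_{i\le N}|\Gamma_i-i|+N|T-m|=O_P(mN^{1/2}).$$

Since $N^{-1/2}=o(\delta)$, the lemma follows. ■

² *If $X$ is a square integrable martingale up to time $h$, either in discrete time or with right-continuous paths, then $\mathbb E\sup_{s\le h}X(s)^2\le4\,\mathbb EX(h)^2$. See [11, Chapter II].*

### 3.2 The Noise in the Counts

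Let $M_i(s)=\Pi_i(s)-s$, so that $F_i=T\Gamma_i+M_i(T\Gamma_i)$. The idea is to evaluate the noise $M_i$ at the deterministic time $mi$, which makes it independent of the alphabet. Define

$$J_i=\{s\ge0:|s-mi|\le\delta mN\},\qquad R_i=\sup_{s\in J_i}|M_i(s)-M_i(mi)|,$$

and, for $2\le i\le N$,

$$Y_i=M_{i-1}(m(i-1))-M_i(mi),\qquad r_i=R_{i-1}+R_i.$$

On $\mathcal G$ we have $T\Gamma_i\in J_i$ for every $i$, so

$$\big|(F_i-F_{i-1})-(TE_i-Y_i)\big|\le r_i\qquad(2\le i\le N).\tag{3}$$

The family $(Y_i,r_i)$ is a function of $\Pi_1,\dots,\Pi_N$ alone. It is therefore independent of $(E_i)$.

**Lemma 3.2.** *In probability,*

$$\frac1m\sum_{i=2}^Nr_i\to0\qquad\text{and}\qquad\frac1m\sum_{i=2}^NY_i^+\to\Lambda(\tau).$$

*Proof.* Let $s_i$ be the left endpoint of $J_i$. Then $R_i\le2\sup_{s\in J_i}|M_i(s)-M_i(s_i)|$. The length of $J_i$ is at most $2\delta mN$, so Doob's inequality gives

$$\mathbb ER_i\le4\sqrt{2\delta mN}=O(\sqrt\delta\,N^2).$$

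Thus $m^{-1}\sum_ir_i$ has mean $O(\sqrt\delta)$, which proves the first limit.

The variable $Y_i$ is a difference of independent centered Poisson variables, with variance $v_i=m(2i-1)\ge m$. The characteristic function of $Y_i/\sqrt{v_i}$ is therefore $\exp(-\theta^2/2+O(|\theta|^3/\sqrt m))$. Hence $Y_i/\sqrt{v_i}$ converges in law to a standard normal variable $Z$ along any sequence of indices $i=i(N)$. These variables have second moment 1, so they are uniformly integrable. It follows that

$$\mathbb EY_i^+/\sqrt{v_i}\to\mathbb EZ^+=1/\sqrt{2\pi}$$

along any such sequence, that is, uniformly in $i$. Therefore

$$\frac1m\sum_{i=2}^N\mathbb EY_i^+\sim\frac1{\sqrt{2\pi m}}\sum_{i=2}^N\sqrt{2i-1}\sim\frac23\sqrt{\frac{N^3}{\pi m}}\to\Lambda(\tau).$$

Finally, $Y_i$ and $Y_j$ are independent when $|i-j|\ge2$, so

$$\mathrm{Var}\Big(\frac1m\sum_{i=2}^NY_i^+\Big)\le\frac3{m^2}\sum_{i=2}^Nv_i\le\frac{3N^2}{m}\to0.$$

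Chebyshev's inequality gives the second limit. ■

### 3.3 The Probability of the Correct Order

**Theorem 3.3.** *In the random model for single letters, if $n/N^5\to\tau\in(0,\infty)$, then $\mathbb P(\mathcal C)\to e^{-\Lambda(\tau)}$.*

*Proof.* For $2\le i\le N$, define the thresholds

$$a_i=\frac{(Y_i+r_i)^+}{(1-\delta)m},\qquad b_i=\frac{(Y_i-r_i)^+}{(1+\delta)m}.$$

On $\mathcal G$, inequality (3) and the bound $|T-m|\le\delta m$ show that

$$E_i>a_i\ \Longrightarrow\ F_i>F_{i-1},\qquad\qquad F_i\ge F_{i-1}\ \Longrightarrow\ E_i\ge b_i.$$

By (2), it follows that

$$\mathbb P(E_i>a_i\text{ for all }i)-\mathbb P(\mathcal G^c)\le\mathbb P(\mathcal C)\le\mathbb P(E_i\ge b_i\text{ for all }i)+\mathbb P(\mathcal G^c).$$

The thresholds are nonnegative and independent of $(E_i)$. Conditioning on them, we can rewrite this as

$$\mathbb E\,e^{-\sum_ia_i}-\mathbb P(\mathcal G^c)\le\mathbb P(\mathcal C)\le\mathbb E\,e^{-\sum_ib_i}+\mathbb P(\mathcal G^c).$$

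Since $|(Y_i\pm r_i)^+-Y_i^+|\le r_i$, Lemma 3.2 shows that both sums tend to $\Lambda(\tau)$ in probability. Bounded convergence and Lemma 3.1 finish the proof. ■

**Remark.** In [13], $\Lambda(\tau)$ is defined as the total mass of the density $\mathbb P(Z>\ell\sqrt{\tau/u})$ on $\{\ell\ge0,\ 0<u\le1\}$. This agrees with (1), because

$$\int_0^1\!\!\int_0^\infty\mathbb P\big(Z>\ell\sqrt{\tau/u}\big)\,d\ell\,du=\mathbb EZ^+\int_0^1\sqrt{u/\tau}\,du=\frac2{3\sqrt{2\pi\tau}}.$$

### 3.4 The Best Scoring Permutation

The same construction gives Lemma 3.16 and Theorem 3.19 of [13].

**Corollary 3.4.** *In the random model for single letters, the best scoring permutation other than the identity is almost surely a transposition, and $\min_{\sigma\ne id}D_1(\sigma)=O_P(N^{-5})$.*

*Proof.* The frequencies are almost surely distinct, so Proposition 2.1 gives the first claim. For the second, choose $i\in(N/2,N]$ with $E_i$ smallest. This minimum is exponential with rate $\lceil N/2\rceil$, so it is $O_P(1/N)$. The transposition $\sigma$ of $i-1$ and $i$ satisfies

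$$D_1(\sigma)=\frac{E_i}S\ln\Big(1+\frac{E_i}{\Gamma_{i-1}}\Big)\le\frac{E_i^2}{S\,\Gamma_{\lfloor N/2\rfloor}}=O_P(N^{-5}),$$

because $S/N^2$ and $\Gamma_{\lfloor N/2\rfloor}/N$ both tend to $1/2$ in probability. ■

## 4 The Random Model for Digrams

### 4.1 Generating the Frequencies

Let $\xi_{ij}$, $1\le i,j\le N$, be independent and uniform on $[0,1]$, and put

$$S_i=\sum_j\xi_{ij},\qquad p_{ij}=\xi_{ij}/S_i.$$

The transition matrix $(p_{ij})$ is almost surely positive, so it has a unique stationary distribution $(\pi_i)$. The digram frequencies are $\gamma_{ij}=\pi_ip_{ij}$.

### 4.2 The Score of an Incorrect Key

**Theorem 4.1.** *In the random digram model, with probability tending to 1, the following holds simultaneously for all $k$ and all permutations $\sigma$ moving exactly $k$ symbols:*

$$D_2(\sigma)\ge\frac k{25N}.$$

*In particular, every transposition scores at least $2/(25N)$ below the identity.*

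The reason is that two independent uniform variables satisfy $\mathbb E\sqrt{\xi\xi'}=4/9$, whereas $\mathbb E\xi=1/2$. To use this, define

$$A_\sigma=\sum_{i:\,\sigma(i)\ne i}\ \sum_{j=1}^N\sqrt{\xi_{ij}\,\xi_{\sigma(i)\sigma(j)}},\qquad Q_{ij}=\sum_{l=1}^N\xi_{il}\xi_{lj}.$$

The next lemma takes a union bound over permutations, grouped by the number of symbols they move. This is the standard method for proving that random graphs are asymmetric [3, 7], and it is also used in [13].

**Lemma 4.2.** *With probability tending to 1, for all $i,j,k$ and all $\sigma$ moving exactly $k$ symbols,*

$$S_i\ge0.49N,\qquad Q_{ij}\ge0.245N,\qquad A_\sigma\le0.45\,kN.$$

*Proof.* We have $\mathbb ES_i=N/2$ and $\mathbb EQ_{ij}\ge N/4$. The two variables in each term of $A_\sigma$ lie in different rows, so $\mathbb EA_\sigma=4kN/9$.

Each of these quantities is a sum $X$ of $\ell$ terms with values in $[0,1]$, where $\ell=N$ or $\ell=kN$. Each term involves at most two of the variables $\xi$, and each variable enters at most two terms. Thus $X$ depends on at most $2\ell$ variables, and changing one of them changes $X$ by at most 2. McDiarmid's inequality³ gives

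$$\mathbb P(|X-\mathbb EX|\ge\ell/200)\le2e^{-c\ell},\qquad c=1/160000.$$

Each asserted bound can fail only through such a deviation. At most $N^k$ permutations move exactly $k$ symbols, and $A_{id}=0$. The probability that some bound fails is therefore at most

$$2(N+N^2)e^{-cN}+2\sum_{k=2}^N\big(Ne^{-cN}\big)^k\to0.\qquad■$$

³ *Let $X$ be a function of $r$ independent variables, and suppose that changing any one of them changes $X$ by at most $d$. Then $\mathbb P(|X-\mathbb EX|\ge t)\le2\exp(-2t^2/(rd^2))$ for $t>0$. See [9].*

*Proof of Theorem 4.1.* For positive probability vectors $x$ and $y$, the bound $\ln t\le t-1$ gives the classical comparison of relative entropy with Hellinger distance (see [12, Section 2.4]):

$$\sum_jx_j\ln\frac{x_j}{y_j}=-2\sum_jx_j\ln\sqrt{\frac{y_j}{x_j}}\ \ge\ 2\Big(1-\sum_j\sqrt{x_jy_j}\Big)=\sum_j\big(\sqrt{x_j}-\sqrt{y_j}\big)^2\ge0.\tag{4}$$

Since $\gamma_{ij}=\pi_ip_{ij}$, we have

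$$D_2(\sigma)=\sum_i\pi_i\ln\frac{\pi_i}{\pi_{\sigma(i)}}+\sum_i\pi_i\sum_jp_{ij}\ln\frac{p_{ij}}{p_{\sigma(i)\sigma(j)}}.$$

Apply (4) to the first sum and to each inner sum. All the resulting lower bounds are nonnegative, so we may keep only the $k$ rows that $\sigma$ moves:

$$D_2(\sigma)\ge2\big(\min_i\pi_i\big)\sum_{i:\,\sigma(i)\ne i}\Big(1-\sum_j\sqrt{p_{ij}\,p_{\sigma(i)\sigma(j)}}\Big)\ge2\big(\min_i\pi_i\big)\Big(k-\frac{A_\sigma}{\min_iS_i}\Big).\tag{5}$$

Now assume the bounds of Lemma 4.2. To estimate $\pi_j$ we take two steps of the chain, an idea from [13]. Since every row sum is at most $N$,

$$\pi_j=\sum_i\pi_i\sum_lp_{il}p_{lj}\ge\sum_i\pi_i\frac{Q_{ij}}{N^2}\ge\frac{0.245}N.$$

Substituting in (5) gives

$$D_2(\sigma)\ge\frac{0.49}N\Big(k-\frac{0.45}{0.49}\,k\Big)=\frac k{25N}.\qquad■$$

### 4.3 Gibbs Measure

As in [13], the Gibbs measure on keys is

$$\mathcal P_\beta(\sigma)=\frac{e^{\beta\tilde H_2(\sigma)}}{\sum_\rho e^{\beta\tilde H_2(\rho)}},$$

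where the sum runs over all permutations and $\beta$ plays the role of the length of the text.

**Theorem 4.3.** *In the random digram model, with probability tending to 1,*

$$\mathcal P_\beta(id)\ge1-\frac2{N^2}\qquad\text{for all }\beta\ge50N\ln N.$$

*Proof.* On the event of Theorem 4.1, a permutation moving $k$ symbols has $e^{-\beta D_2(\sigma)}\le N^{-2k}$ for all such $\beta$. There are at most $N^k$ of these permutations, and none for $k=1$. Hence

$$\frac1{\mathcal P_\beta(id)}=\sum_\sigma e^{-\beta D_2(\sigma)}\le1+\sum_{k\ge2}N^{-k}\le1+\frac2{N^2}.\qquad■$$

## 5 Conclusion

Each half of Wertheimer's comparison comes down to one calculation. For single letters, exponential gaps must exceed independent thresholds whose sum tends to $\Lambda(\tau)$. For digrams, each moved symbol costs at least a constant multiple of $1/N$, because $4/9<1/2$. At lengths of order $N\ln N$, this cost outweighs the $N$ choices available for each moved symbol.

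As in [13], the digram results concern the expected score and its Gibbs measure. They make no assertion about the running time of the Monte Carlo algorithm.
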